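# Covered Paths and the Generic Identification of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the identification of causal effects when the hidden variables have boundedly many states and the parameters are generic. In this setting, effects that the do-calculus rejects can be identifiable. We give a graphical criterion for diagrams with any number of overlapping confounders and with finely valued treatments. The obstruction is a *covered path*, a bidirected path from a treatment to one of its children that stays inside a single family. We prove that such a path always prevents generic identification. We also prove that it is the only obstruction, provided a local condition on the children of each treatment holds. The criterion is therefore complete, in every diagram, for all direct effects and for several wider classes of total and joint effects. The proof adds one rule to the two lemmas on which the classical identification algorithm rests.

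## 1 Introduction

The subject of this paper is which causal effects can be computed from nonexperimental data and a causal diagram.

When nothing is assumed about the hidden variables, the answer is known. The do-calculus was introduced in [Pearl, 1995], and an algebraic method based on c-components was developed in [Tian and Pearl, 2002a, Tian and Pearl, 2002b]. Both were proved complete in [Huang and Valtorta, 2006] and [Shpitser and Pearl, 2006]. The first of these proofs shows that all of identification rests on two lemmas. The second describes the obstructions, called hedges.

A hedge guarantees that some pair of models agree on the data and disagree on the effect. It does not say whether this happens for typical parameters when the hidden variables have fewer states than the observed ones. Often it does not. Positive results have been obtained from tensor decompositions [Allman et al., 2009], from proxy variables [Kuroki and Pearl, 2014, Miao et al., 2018, Shpitser et al., 2023], and for a single global confounder [Gordon et al., 2023]. These results give sufficient conditions. In [Allman et al., 2015], small binary networks with one hidden variable are classified, and general graphical rules are posed as a goal. For linear models, a graphical condition for generic identification has long been available [Brito and Pearl, 2002].

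Here we give a rule for discrete models with overlapping confounders. Say that a node *covers* another if its family contains the other's family. Consider an edge $t\to j$ from a treatment to a node through which it can affect the outcome. We show that generic identification fails if $t$ and $j$ are joined by a bidirected path whose interior is covered by $t$, or whose nodes are all covered by $j$. If there is no such path, and the treatments satisfy a condition that we call tameness, then the effect is generically a rational function of the observed distribution. Tameness holds, for example, whenever at most one relevant child covers each treatment. We do not settle sufficiency for treatments that are not tame.

Section two gives the definitions, and section three gives the graphical criteria. Section four presents the algorithm and its new rule, which is proved in section five. Section six proves completeness, and section seven concludes.

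## 2 Definitions and Notations

Let $N=\{1,\dots,n\}$ be the set of observable variables, where variable $i$ has $d_i\ge2$ states. A *diagram* $G$ is a DAG on $N$ together with a set of bidirected edges. We number the nodes in a topological order. The *family* of $i$ is $F_i=Pa(i)\cup\{i\}$. Two nodes joined by a bidirected edge are *siblings*. The *c-components* of a set of nodes are its connected components under the bidirected edges between its members.

A *network* for $G$ adds to the DAG finitely many hidden root variables, the children of each being pairwise siblings in $G$. Thus a bidirected edge permits confounding without requiring it. Hidden variables may have any number of children, and these sets may overlap.

A *model* on a network gives each hidden variable a finite number of states, at least two. It also gives a product distribution $\pi$ for the hidden variables and a conditional probability table for each observable variable. It is a *$K$-model* if the hidden variables have at most $K$ joint states.

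For a configuration $v$ of $N$, let $A_i(v)$ be the function $u\mapsto P(v_i\mid v_{Pa(i)},u)$ of the hidden parents of $i$. It depends on $v$ only through $v_{F_i}$. A table is *normalized* if $\sum_{v_i}A_i=1$. With $\mathbb E$ denoting the average under $\pi$, put

$$Q[H](v)=\mathbb E\prod_{i\in H}A_i(v),\qquad H\subseteq N. \tag{1}$$

The observed distribution is $P=Q[N]$. Let $T$ be a set of *treatments* and $S$ a disjoint set of outcomes. Let $D$ consist of $S$ and its ancestors in the graph with $T$ deleted. The causal effect is

$$P_T(S)=\sum_{D\setminus S}Q[D]. \tag{2}$$

The *free parameters* of a model are its probabilities, omitting those of the last state of each variable. A model is *generic* if its free parameters are algebraically independent over $\mathbb Q$. Lebesgue almost every model is generic, and generic models are positive.

**Definition 1** The effect $P_T(S)$ is *generically identifiable* in $G$ if, for every $K$, the numbers of states of the variables outside $T$ can be chosen so that the following holds whenever all treatments have sufficiently many states: any two generic $K$-models on the same network for $G$ that have the same $P$ also have the same $P_T(S)$.

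The two models need not have the same numbers of hidden states. The definition describes a dose-response problem. The other variables may have as many categories as we need, but the answer must remain valid however finely the treatments are valued.

## 3 Graphical Criteria

In [Tian and Pearl, 2002a] it is shown that the effect of a single variable $t$ on all the others is identifiable, in the classical sense, exactly when no bidirected path joins $t$ to one of its children. Our criterion forbids only a few of these paths.

We say that $j$ *covers* $i$ if $F_i\subseteq F_j$. The *block* $B(j)$ is the c-component of $j$ in the set of nodes that $j$ covers.

**Definition 2** A *covered path* for an edge $t\to j$ is a bidirected path from $t$ to $j$ such that

(a) $j$ covers every node of the path, or

(b) $t$ covers every interior node of the path.

A bidirected edge $t\leftrightarrow j$ is a covered path of type (b).

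**Definition 3** A set $J$ of nodes is *nested* if $j'$ covers $j$ for all $j<j'$ in $J$. It is *separated* if $j'$ has no sibling in $B(j)$ for all $j<j'$ in $J$. A treatment $t$ is *tame* if those of its children that cover it, belong to $D$, and lie in its c-component of $G$ form a nested or a separated set.

In particular, a treatment is tame if it has only one child in $D$. It is also tame if each of its children in $D$ lacks one of its parents.

The do-calculus fails in all three of the following examples. In each of them $T=\{X\}$ and $S=\{Y\}$, and the verdict is given by Theorem 2 below.

1. Take $X\to M\to Y$ with $X\leftrightarrow Y\leftrightarrow M$. This is the front-door diagram with added confounding between mediator and outcome. The bidirected path from $X$ to $M$ passes through $Y$, which neither endpoint covers. The effect is generically identifiable.
2. Take $Z\to X\to Y\leftarrow W$ with $X\leftrightarrow W\leftrightarrow Y$. The effect is generically identifiable, much as in [Miao et al., 2018]. If $Z$ is deleted, then $Y$ covers the whole path and identification fails.
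3. Take $Z\to X\to Y$ with $X\leftrightarrow Y$. Identification fails, because an instrument with a fixed number of states cannot resolve an arbitrarily fine treatment.

## 4 An Identification Algorithm

The first two lemmas are from [Tian and Pearl, 2002b]. They are the ones derived from the do-calculus in [Huang and Valtorta, 2006].

**Lemma 1** *If $i\in H$ has no child in $H$, then $Q[H\setminus\{i\}]=\sum_{v_i}Q[H]$.*

**Lemma 2** *In a positive model, let $H_1,\dots,H_l$ be the components of $H$ under the relation of sharing a hidden parent. Then $Q[H]=\prod_k Q[H_k]$. Each $Q[H_k]$ is obtained from $Q[H]$ by a rational formula that depends only on the network.*

The third lemma needs enough observable states. For $t\in T$, put

$$c_t=(n+1)K(2K+1)^n\prod_{i>t,\ i\notin T}d_i .$$

We require

$$d_i\ge 2K+2\ \text{ for all } i,\qquad d_i\ge 3c_t\ \text{ for all } t\in T \text{ and } i\in F_t. \tag{3}$$

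The sizes outside $T$ can be chosen, from last to first, so that (3) holds for all sufficiently large treatment sizes.

**Lemma 3** *Assume (3). Fix a network, a treatment $t$, and a set $H\ni t$ that contains no treatment after $t$. Form paths and blocks inside $H$, calling two nodes siblings when they share a hidden parent, and keep the families of $G$. Suppose that*

*(i) $H$ is a single c-component;*

*(ii) no edge from $t$ to a node of $H$ has a covered path;*

*(iii) the set $J$ of children of $t$ in $H$ that cover $t$ is nested or separated.*

*Then any two generic $K$-models with the same $Q[H]$ have the same $Q[H\setminus\{t\}]$. The entries of $Q[H\setminus\{t\}]$ are rational functions of those of $Q[H]$.*

**Algorithm Generic Identify**

INPUT: a diagram $G$ and disjoint sets $S,T\subseteq N$

OUTPUT: a derivation of $P_T(S)$, FAIL, or UNDECIDED

1. If an edge $t\to j$ with $t\in T$ and $j\in D$ has a covered path, output FAIL.
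2. Otherwise, if some treatment is not tame, output UNDECIDED.
3. Otherwise set $H=N$, and remove the nodes $i\in N\setminus D$ from $H$ in decreasing order:
   - If $i\notin T$, use Lemma 1.
   - If $i\in T$, factor $Q[H]$ by Lemma 2, remove $i$ from its factor by Lemma 3, and multiply the factors.
4. Output $\sum_{D\setminus S}Q[D]$.

Steps 1 and 2 decide which output occurs. They need only inclusion and connectivity tests, so they take polynomial time.

**Theorem 1** *Assume (3). If the algorithm reaches step 3, then any two generic $K$-models on the same network for $G$ with the same $P$ have the same $P_T(S)$, and this effect is a rational function of $P$.*

*Proof*: When $i$ is removed, all later nodes of $H$ belong to $D$. If $i\notin T$, it has no child in $D$, since it would otherwise belong to $D$. So Lemma 1 applies.

If $i\in T$, its component satisfies (i). A covered path in this component is also a covered path in $G$, which gives (ii). Being nested or separated is preserved when nodes or bidirected edges are removed, which gives (iii). The result follows from (2). □

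## 5 Soundness of the New Rule

This section proves Lemma 3. Let $M$ and $M'$ be the two models, and mark the quantities of $M'$ by primes. Nodes and children are taken in $H$. The variables outside $H$ remain as arguments of $Q[H]$.

We allow the parameters to be algebraically independent *complex* numbers, so that field automorphisms can be applied to them. A polynomial in the parameters, with rational coefficients, is then nonzero as soon as it is nonzero under some specialization.

Hypothesis (ii) has two consequences:

$$\text{no child of $t$ has a sibling in } B(t); \tag{4}$$

$$t\notin B(j)\ \text{ for all } j\in J. \tag{5}$$

We first show that the blocks of $t$ in the two models are related by a linear map that does not depend on the value of $t$. We then show that the factor of $t$ can be changed in both models while all other factors stay fixed. Changing it to $1$ performs the intervention.

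**Lemma 4** *Let the union of some disjoint finite sets of numbers be algebraically independent over a field $k$. After $c$ numbers are adjoined to $k$, at most $c$ of the sets are algebraically dependent.*

*Proof*: Each dependent set lowers the transcendence degree of the union by at least one. Adjoining $c$ numbers lowers it by at most $c$. □

For $O\subseteq H$, let $\mathbb E_O$ average over the hidden variables that have no child in $O$. The weights in the next proof are a version of the bridge functions of proximal inference [Miao et al., 2018].

**Lemma 5** *Fix $Y\subseteq N$ and a value $v_Y$, and let $L=\{i\in H:F_i\subseteq Y\}$. Let $R\subseteq H\setminus Y$ have no directed path inside $H$ to $Y$, and put $O=H\setminus(L\cup R)$. Choose $K$ states of each variable outside $Y\cup R$. In a generic model there is a linear map that takes $Q[H]$ to*

$$\mathbb E_O\prod_{i\in L}A_i(v).$$

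*It reads only configurations that have the value $v_Y$ and the chosen states. Its coefficients are rational in $\pi$ and in the entries of the tables of $O$ at those configurations. The same map works for arbitrary factors in $L$ and arbitrary normalized tables in $R$.*

*Proof*: Fix a hidden configuration $u$. Let $H_0$ consist of $Y\cap H$ and its ancestors inside $H$. Eliminate the nodes of $H\setminus H_0$ in decreasing order, as follows.

A node of $R$ is summed out, which replaces its factor by $1$. For a node $i\in O$ and any value of its observable parents, the factors at its $K$ chosen states span all functions of its hidden parents. A weighted sum over these states therefore replaces $A_i$ by the indicator that its hidden parents agree with $u$. In both cases the new factor depends on no observable variable.

Now take $K$ configurations in which each remaining variable outside $Y$ runs through its chosen states. Every $i\in O\cap H_0$ has a family member outside $Y$, so these configurations use distinct, algebraically independent entries of its table. The $K$ products $\prod_{i\in O\cap H_0}A_i$ span all functions of the hidden parents of $O\cap H_0$, because they can be specialized to the indicators of the at most $K$ configurations of those parents. A linear combination thus replaces this product by an indicator too.

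All hidden parents of $O$ are now fixed to agree with $u$. Dividing by the probability of this event gives the required value at $u$. □

We now restrict attention to a grid. Fix a configuration $r$ of $N\setminus F_t$. Keep all states of the nodes of $H$ after $t$. For every other variable outside $F_t$, keep $2K+1$ states, including its state in $r$. The *slice* $(x,w)$ is the set of kept configurations with $v_t=x$ and $v_{Pa(t)}=w$. On a slice, each table has at most $c_t/(n+1)$ entries. The same number bounds the free parameters of $\pi'$.

Let $k_w$ be the field generated by $\pi$, $\pi'$, and the entries on the slice, in both models, of the nodes other than $t$ and its children. This field does not depend on $x$. On the slice we can write

$$Q[H]=f_w(\alpha,\beta),$$

where $\alpha=A_t(x,w)$ and $\beta$ lists the free entries of the children's tables on the slice. The map $f_w$ is polynomial, is linear in $\alpha$, has coefficients in $k_w$, and does not depend on $x$.

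Let $W'(x,w)$ be the average of $\prod_{i\in B(t)}A'_i$ over the hidden variables whose children all lie in $B(t)$. The block $B(t)$ enters $Q'[H]$ only through $W'$.

**Lemma 6** *For each $w$ there is a linear map $\Phi_w$ with coefficients in $k_w$ such that $W'(x,w)=\Phi_w(A_t(x,w))$ for every $x$.*

*Proof*: Apply Lemma 5 to $M'$, with $Y=F_t$ and with $R$ the set of children of $t$. By (4), every sibling of a node of $B(t)$ lies in $B(t)\cup O$. The output is therefore $W'\otimes z$, where $z\ne0$ comes from the other nodes covered by $t$ and has entries in $k_w$. So a linear map $\Lambda$ over $k_w$ recovers $W'$ from the slice.

Put $\Phi(\alpha,\beta)=\Lambda f_w(\alpha,\beta)$. Since $Q[H]=Q'[H]$, this polynomial takes the value $W'(x,w)$ at the parameters of every slice $(x,w)$. It is linear in $\alpha$. We must show that it does not involve $\beta$.

By Lemma 4 and $d_t-1>c_t$, there is an $x$ for which $(\alpha,\beta)$ is algebraically independent over $k_w$. Any polynomial equation over $k_w$ that holds on this slice is an identity. In particular, $\Phi$ does not depend on which $K$ kept states are chosen in Lemma 5.

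Define the *inner* children of $t$ recursively: a child is inner if each of its parents lies in $F_t$ or is an inner child. Let $I$ be the set of inner children.

*Children that are not inner.* Take these in increasing order. Such a child $j$ has a parent $p\notin F_t\cup I$.

Suppose $p$ is not a child of $t$. Construct $\Lambda$ twice, using disjoint sets of states of $p$. The two resulting expressions for $\Phi$ involve disjoint rows of the table of $j$. Hence $\Phi$ involves none of its rows.

Suppose $p$ is a child of $t$. By induction, $\Phi$ does not involve the table of $p$. We may therefore substitute the table that makes $p$ constantly equal to one state. Only the rows of $j$ with that state of $p$ then occur. Doing this for two different states shows again that $\Phi$ involves no row of $j$.

*Inner children.* Apply Lemma 5 to $M'$ with $Y=F_t\cup I$, a value $v_I=y$, and $R$ the remaining children. By (4), the output is again the tensor product of $W'$ with a nonzero factor. Select a nonzero coordinate of that factor, and apply the resulting linear map to $f_w$. This gives a nonzero polynomial vector that is identically parallel to $\Phi$.

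That vector involves the inner tables only through their entries at $y$. Choose two values of $y$ that differ in every coordinate and avoid the last states. They use disjoint free entries, so the direction of $\Phi$ does not depend on $\beta$.

*The scale.* Sum the slice over all nodes after $t$, keeping the other variables fixed. In $M'$ the result is $\ell(W')$, for a linear functional $\ell$ over $k_w$. In $M$ it is a nonzero polynomial that does not involve $\beta$. Thus both the direction of $\Phi$ and the nonzero value $\ell(\Phi)$ are independent of $\beta$. So is $\Phi$. □

Let $k_{x,w}$ be generated by $k_w$ and the entries on the slice, in both models, of the children outside $J$. Call the slice *good* if $\alpha$ and the free entries $\beta_J$ of the tables of $J$ in $M$ are algebraically independent over $k_{x,w}$.

**Lemma 7** *On a good slice, $Q[H\setminus\{t\}]=Q'[H\setminus\{t\}]$.*

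*Proof*: Put $\alpha_1=\alpha$. Choose $\alpha_2$ algebraically independent over the parameters of both models, and put $\alpha_3=\alpha_1+\alpha_2$. For $\rho=1,2,3$ there is an automorphism $\sigma_\rho$ of $\mathbb C$ that fixes $k_{x,w}(\beta_J)$ and sends $\alpha$ to $\alpha_\rho$. Take $\sigma_1$ to be the identity.

Write $A_i^\rho=\sigma_\rho(A_i')$ and $W_\rho=\Phi_w(\alpha_\rho)$. On the slice, $A_i^\rho$ depends on $\rho$ only for $i\in J\cup\{t\}$. For a function $\omega$ of the same hidden variables as $W'$, define the array

$$\Psi_\rho(\omega)=\mathbb E\Big[\omega\prod_{i\in H\setminus B(t)}A^\rho_i\Big].$$

Here and in the rest of this proof, averages are under $\pi'$. Applying $\sigma_\rho$ to $Q[H]=Q'[H]$ and using Lemma 6 gives $f_w(\alpha_\rho,\beta)=\Psi_\rho(W_\rho)$. By linearity,

$$\Psi_1(W_1)+\Psi_2(W_2)=\Psi_3(W_3),\qquad W_1+W_2=W_3. \tag{6}$$

We show that (6) forces $\Psi_1=\Psi_2$.

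*The nested case.* Write $J=\{j_1<\dots<j_q\}$ and $j_0=t$. Let $L_k$ be the set of nodes covered by $j_k$. Put $R_k=\{j_{k+1},\dots,j_q\}$ and $O_k=H\setminus(L_k\cup R_k)$. We prove by induction on $k$ that

$$\Theta^\rho_k(\omega)=\mathbb E_{O_k}\Big[\omega\prod_{i\in L_k\setminus B(t)}A^\rho_i\Big]$$

does not depend on $\rho$, at any configuration of the slice. For $k=0$ no table of $J$ occurs, so this is clear. The case $k=q$ gives $\Psi_1=\Psi_2$, on multiplying by the factors of $O_q$ and averaging.

Let $k\ge1$, and let $C$ be the c-component of $t$ in $L_k$. By (5), $j_k\notin C$. The sets $C$ and $L_k\setminus C$ have no common hidden parent, so

$$\Theta_k^\rho(\omega)=X_\rho(\omega)\otimes Z_\rho ,$$

where $X_\rho$ comes from $C$ and $Z_\rho$ from $L_k\setminus C$. Only $Z_\rho$ depends on $v_{j_k}$. Let $\bar Z_\rho=\sum_{v_{j_k}}Z_\rho$.

The tensor $X_\rho(\omega)\otimes\bar Z_\rho$ is obtained from $\Theta^\rho_{k-1}(\omega)$ by multiplying by the factors of $L_k\setminus(L_{k-1}\cup\{j_k\})$ and applying $\mathbb E_{O_k}$. These factors belong to nodes of $O_{k-1}$, and $O_k\subseteq O_{k-1}$. By induction, the tensor does not depend on $\rho$. It is nonzero for $\rho=1$ and $\omega=W_1$.

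We can therefore move a nonzero scalar, independent of $\omega$ and $v_{j_k}$, between $X_\rho$ and $Z_\rho$ so that $X_\rho=X_1$. Now apply to (6) the map of Lemma 5 for $M'$, with $Y=F_{j_k}$ and $R=R_k$. The same map serves all three terms, and we obtain

$$X_1(W_1)\otimes(Z_1-Z_3)+X_1(W_2)\otimes(Z_2-Z_3)=0. \tag{7}$$

It remains to check that $X_1(W_1)$ and $X_1(W_2)$ are linearly independent. Then (7) gives $Z_1=Z_2=Z_3$, which completes the induction.

By (i), some hidden variable $U$ has a child in $C$ and a child outside $C$. The latter is not in $L_k$, because $C$ is a component. It is not in $R_k$ either: a node of $R_k$ covers all of $C$, so this would contradict (5). Hence $U$ has a child in $O_k$ and is not averaged.

There is a sequence of hidden variables from a parent of $t$ to $U$, in which consecutive members share a child in $C\setminus\{t\}$. Specialize the factors of $C\setminus\{t\}$ to indicators which require that either all or none of these variables be in their first state. Take as the factor of $t$ the indicator that the first of them is in its first state, and then the complementary indicator. The two results are nonzero and have disjoint supports.

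By the genericity of $M'$, it follows that $X_1(W'(x,w))$ and $X_1(W'(x',w))$ are independent for $x'\ne x$. By Lemma 6, $X_1\circ\Phi_w$ has rank at least two. Since $\alpha_2$ is generic over both models, the required independence follows.

*The separated case.* Let $j_1$ be the first node of $J$, and carry out the step $k=1$ above. Nesting was used in that step only to show that no node of $R_1$ has a sibling in $C$. Without nesting such a sibling may exist, and then all hidden variables leading out of $C$ may be averaged. We handle that possibility below.

Suppose first that some hidden parent of $C$ has a child in $O_1$. The step then gives $Z_1=Z_2=Z_3$, with no rescaling, since $j_1$ is the only node of $J$ in $L_1$. Cancelling the common nonzero factors from the other components shows that

$$V_\rho=\mathbb E_{O_1}\prod_{i\in B(j_1)}A_i^\rho$$

does not depend on $\rho$.

Suppose instead that no hidden parent of $C$ has a child in $O_1$. In both models, $C$ then shares hidden parents only with nodes of $R_1$. Apply the map of Lemma 5 for $M'$, with $Y=F_{j_1}$ and $R=R_1$, to $f_w$. Regard the result as a polynomial vector $\Xi(\alpha,\beta_J)$ over $k_{x,w}$. At the actual parameters it equals the nonzero scalar $Q'[C]$ times $Z_1$. We claim that $\Xi$ does not involve the tables of $R_1$.

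To see this, argue as in Lemma 6, with $F_{j_1}$ in place of $F_t$ and $R_1$ in place of the children. Polynomial equations over $k_{x,w}$ extend to identities because the slice is good. The argument for nodes that are not inner is unchanged. Let $I\subseteq R_1$ be the set of inner nodes. No node of $I$ has a sibling in $B(j_1)$, since $J$ is separated. Thus Lemma 5 with $Y=F_{j_1}\cup I$ returns the tensor product of $V_1$ with a nonzero factor.

Fix the coordinates of $\Xi$ that belong to the components of $L_1$ other than $B(j_1)$. Those components contribute a constant nonzero factor over $k_{x,w}$, so no information is lost. The argument for inner children now shows that the direction of $\Xi$ does not involve the tables of $R_1$. Summing over all nodes after $j_1$ gives a nonzero linear functional of $\Xi$ that does not involve them either. This proves the claim.

We may consequently compute $\Xi$ with uniform tables in $R_1$. Then $Q[C]$, the only factor that contains $\alpha$, splits off from $f_w$ as a scalar that is constant once $v_{F_{j_1}}$ is fixed. Hence

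$$Q'[C]\,Z_1=Q[C]\,\Xi_0,$$

where $\Xi_0$ has entries in $k_{x,w}(\beta_J)$. Neither $Q[C]$ nor $Q'[C]$ depends on $v_{j_1}$. Summing over $v_{j_1}$ shows that $Q[C]/Q'[C]$ lies in this field, because $\bar Z_1\ne0$ has entries in $k_{x,w}$. So $Z_1$ has entries in $k_{x,w}(\beta_J)$ and is fixed by every $\sigma_\rho$. Again $V_\rho$ does not depend on $\rho$.

Since $J$ is separated, every sibling of a node of $B(j_1)$ lies in $B(j_1)\cup O_1$. This block therefore enters $\Psi_\rho$ only through $V_\rho$. In both cases, $V_1$ is fixed by every automorphism over $k_{x,w}(\beta_J)$ that sends $\alpha$ to a vector generic over both models. Such automorphisms can move any given parameter expression outside $k_{x,w}(\beta_J)$. Hence $V_1$ has entries in that field.

The equations expressing $V_1$ and the normalization of $j_1$ are linear in the table of $j_1$, with coefficients in $k_{x,w}$. Replacing this table by any other solution does not change $\Psi_1$. The argument of Lemma 6 just used also shows that $V_1$ does not involve the tables of $R_1$. Indeed, the direction of the factor $V_1$ can be read from disjoint sets of their entries. Its scale is fixed by the conditional probability of $j_1$ in the c-component of $j_1$ among the nodes up to $j_1$, together with the tables of the earlier nodes.

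To continue with the next node of $J$, however, one needs the tables of the remaining nodes to stay generic over the chosen solution, and that solution to be generic in $M'$. Choose it as a generic point of its affine solution space, using new numbers independent of both models. The actual table of $j_1$ is also a generic point of that space over the field generated by $V_1$ and the other parameters of $M'$. The replacement thus leaves $M'$ generic. It is defined over $k_{x,w}$, the entries of $j_1$ in $M$, and the new numbers. Adjoin these to $k_{x,w}$. The slice is then good for $J\setminus\{j_1\}$, which is again separated. Induction on $|J|$ reduces the lemma to the case $J=\emptyset$, where $\Psi_1=\Psi_2$ is immediate. The replacement changes neither $Q'[H]$ nor $Q'[H\setminus\{t\}]$ on the slice.

*Conclusion of the proof.* We have obtained

$$f_w(\alpha_2,\beta)=\Psi_1(\Phi_w(\alpha_2)).$$

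Both sides are linear in $\alpha_2$, which is generic over their coefficients. So the equation holds for every $\alpha_2$. Substitute $\alpha_2=1=\sum_{x'}A_t(x',w)$. The left side becomes $Q[H\setminus\{t\}]$. By Lemma 6, $\Phi_w(1)=\sum_{x'}W'(x',w)$, so the right side becomes $Q'[H\setminus\{t\}]$. □

*Proof of Lemma 3*: We first count the good slices. Let $m$ be the number of pairs $(x,w)$. Discard the at most $m/18$ pairs in which $x$ is the last state. The remaining slices give disjoint sets $(\alpha,\beta_J)$ of free parameters of $M$.

The family of a node outside $J\cup\{t\}$ omits a variable of $F_t$, which has at least $3c_t$ states. Over all slices, these nodes and $\pi'$ therefore contribute at most $c_t m/(3c_t)=m/3$ numbers from $M'$. By Lemma 4, more than half of the slices are good. This holds for every $r$, so Lemma 7 gives

$$Q[H\setminus\{t\}](v)=Q'[H\setminus\{t\}](v)\quad\text{for more than half of all } v. \tag{8}$$

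Let $\mathbb F$ be the field generated by the entries of $Q[H]$, and write $s(v)=Q[H\setminus\{t\}](v)$. Relabeling the states of the observable variables defines automorphisms of the parameter field of $M$. These preserve $\mathbb F$ and permute the $s(v)$ transitively. So either all $s(v)$ are transcendental over $\mathbb F$, or all are algebraic and outside $\mathbb F$, or all lie in $\mathbb F$.

In the first case, an algebraically independent copy of $M$ over $\mathbb F$ changes every $s(v)$. In the second case, take a finite Galois extension of $\mathbb F$ containing all the $s(v)$. A uniformly random element of its Galois group moves each of them with probability at least one half. So some element moves at least half of them, and it extends to an automorphism of $\mathbb C$. Either way we get a generic complex model with the same $Q[H]$ that contradicts (8).

Thus all $s(v)$ lie in $\mathbb F$, and likewise all $s'(v)$. By (8), $s(v)=s'(v)$ for some $v$. The relabeling automorphisms of the two models agree on $\mathbb F$, so the equality holds for every $v$. □

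## 6 Completeness of the Criterion

We now show that every output FAIL is correct, whether or not the treatments are tame.

Let $t\to j$, with $t\in T$ and $j\in D$, have a covered path. Take the network with one binary hidden variable for each edge of the path, and no others. Let $U$, with states $1$ and $2$, be the hidden parent of $j$. Fix a directed path inside $D$ from $j$ to a node $s\in S$, possibly of length zero. Its nodes after $j$ are not on the bidirected path. By the *copying specialization* we mean that each of them takes state $1$ exactly when its predecessor does.

**Lemma 8** *If the path has type (a), then for all sizes $d_i\ge2$ and every generic model on this network, there is another generic model with the same $P$ and a different $P_T(S)$.*

*Proof*: Multiply the factors of the path nodes other than $j$ by $\pi$, and sum over the hidden variables other than $U$. This gives a vector $e=(e_1,e_2)$. It depends only on $v_{Pa(j)}$, because $j$ covers the path. Define $e^D$ in the same way, omitting the factors of nodes outside $D$.

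The vector $e$ is linear in $A_t$, through an invertible product of $2\times2$ matrices. The vector $e^D$ is nonzero and does not involve $A_t$. Hence $\delta=e^D_1e_2-e^D_2e_1\ne0$.

At one configuration of $Pa(j)$, add $\varepsilon(e_2,-e_1)$ to $A_j$ at $v_j=1$ and subtract it at $v_j=2$. Here $\varepsilon$ is a small nonzero rational. The table stays positive and normalized, and $P$ is unchanged. The new parameters generate the same field as the old ones, so the new model is generic.

Set the treatments consistently with the chosen configuration. By (2), the probability of $v_s=1$ changes by $\varepsilon\delta$ times a polynomial in the tables of nodes off the bidirected path. This polynomial is positive under the copying specialization, with the other such tables uniform. It is therefore nonzero. □

**Lemma 9** *If the path has type (b) and $d_t>\prod_{i\in Pa(t)}d_i$, the conclusion of Lemma 8 holds.*

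*Proof*: Define $e$ as before. Now it depends only on $x=v_t$ and $w=v_{Pa(t)}$. It has the form $e(x,w)=A_t(x,w)\Gamma(w)$, where $\Gamma(w)$ is an invertible $2\times2$ matrix.

Put $m(x,w)=e_1+e_2$. Since there are more states $x$ than configurations $w$, there is a nonzero $\lambda$ with

$$\sum_x\lambda(x)m(x,w)=0\quad\text{for all } w. \tag{9}$$

Choose it over the field generated by the numbers $m(x,w)$. Write $A_j=(a_1,a_2)$ and $\Delta=a_1-a_2$. For a small nonzero rational $\varepsilon$, set

$$A_j'=A_j+\varepsilon\lambda(x)\Delta\,(1,1),\qquad e'=e-\varepsilon\lambda(x)m\,(1,-1),\qquad A_t'=e'\,\Gamma^{-1}.$$

The table of $j$ stays normalized because $\sum_{v_j}\Delta=0$. The table of $t$ stays normalized by (9). Expanding the product gives $e'\cdot A'_j=e\cdot A_j$, so $P$ is unchanged. The quantities $m$, $\Delta$ and $\Gamma$ are also unchanged. Replacing $\varepsilon$ by $-\varepsilon$ thus inverts the construction, and the new model is generic.

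Since $t\notin D$, the change in $Q[D]$ is $\varepsilon\lambda(x)\Delta\,Q[D\setminus\{j\}]$. Choose $x$ with $\lambda(x)\ne0$. The probability of $v_s=1$ changes by $\varepsilon\lambda(x)$ times a polynomial. That polynomial equals $1$ under the copying specialization, when $j$ copies $U$ and the remaining tables are uniform. It is therefore nonzero. □

For any sizes outside $T$, the hypothesis of Lemma 9 can be met with all treatments arbitrarily large. Combining Lemmas 8 and 9 with Theorem 1 gives our main result.

**Theorem 2** *Let $G$ be any diagram. If an edge from $T$ to $D$ has a covered path, then $P_T(S)$ is not generically identifiable. If all treatments are tame, then $P_T(S)$ is generically identifiable if and only if no edge from $T$ to $D$ has a covered path.*

When $S=\{y\}$ and $T=Pa(y)$, we have $D=\{y\}$, and every treatment is tame.

**Corollary** *In any diagram, the direct effect $P(y\mid do(Pa(y)))$ is generically identifiable if and only if no edge into $y$ has a covered path.*

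## 7 Conclusion

We have shown that, for generic models with boundedly many hidden states and finely valued tame treatments, the obstructions to identification are exactly the covered paths. One additional rule then suffices to identify every effect that can be identified, including effects rejected by the do-calculus.

The result has limits. The sizes in (3) are large, and we have not optimized them. We prove that rational identifying formulas exist, but give no efficient estimator. Finally, we have not proved sufficiency without tameness. An example left undecided is the joint effect of $t$ on all other nodes in the diagram with edges $t\to j\leftarrow a$ and $t\to j'\leftarrow b$, and with the bidirected cycle $t\leftrightarrow a\leftrightarrow j'\leftrightarrow j\leftrightarrow b\leftrightarrow t$. We conjecture that the criterion remains complete in such cases.
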